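\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tv}{d_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Finite-Sample Analysis for SARSA with Linear Function Approximation, without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SARSA with linear function approximation along a single trajectory, with the policy updated at every step. Zou, Xu and Liang bounded the mean square error of a projected version by $O(\log^3T/T)$. Later refinements keep the projection and measure the noise by the worst case over the projection set. We show that the projection is unnecessary. Under a stability condition on the mean update, the error is at most $(\sigma^2+o(1))/(w^2T)$, with an explicit remainder. Here $\sigma^2$ is the long-run variance of the update at the fixed point and $w$ is the stability margin. No algorithm can improve this leading term in the minimax sense, even by a constant factor. The bound also holds for fitted SARSA and for a class of discontinuous policies. The projection is removed by a deterministic energy inequality. The same inequality shows that, on a finite Markov decision process, SARSA with small non-increasing step sizes is bounded on every sample path, however the actions are chosen.
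\end{abstract}

\section{Introduction}

SARSA \cite{RN} estimates an action-value function by temporal differences and acts according to a policy computed from the current estimate. With linear function approximation it can oscillate forever \cite{G96}. It converges if the policy is a Lipschitz function of the parameter with a small enough constant \cite{PP,MMR}.

The first rate is due to Zou, Xu and Liang \cite{ZXL}. They project the iterates onto a ball of radius $R$ and prove $\E\|\theta_T-\theta^*\|^2=O(\log^3T/T)$. The radius enters their result twice: the admissible Lipschitz constant is of order $1/R$, and the error bound grows at least like $R^2$.

They suggest that the projection could be dropped, for instance by using Gordon's boundedness theorem \cite{G00}. However, that theorem concerns a variant whose policy is frozen during each episode (see \cite{ZTL}). When the policy is updated at every step, it can move by an amount of order $\alpha_t\|\theta_t\|$, where $\alpha_t$ is the step size. Mixing arguments therefore need a bound on $\theta_t$, while the usual bounds on $\theta_t$ need mixing. We break this circle with a bound that uses no probability, and then determine the optimal leading term of the error.

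\subsection{Contributions}

\textbf{Optimal rate without projection.} We prove
\[
\E\|\theta_T-\theta^*\|^2\le \frac{\sigma^2}{w^2T}+\widetilde O(T^{-3/2})
\]
for both unprojected and projected SARSA (Theorem~\ref{thm:main}). The setting of \cite{ZXL} is a special case. The leading term contains no logarithm and no radius, and its constant is minimax optimal (Theorem~\ref{thm:lower}).

\textbf{Boundedness on every sample path.} For arbitrary actions and transitions, $\|\theta_T\|^2$ grows at most linearly in $\sum_{t<T}\alpha_t$. If there are finitely many feature vectors, it is uniformly bounded (Theorem~\ref{thm:bounded}). Neither ergodicity, exploration nor continuity of the policy is needed.

\textbf{Weaker conditions on the policy.} We give a sufficient condition for convergence that involves neither a radius nor the initial point, and whose threshold is sharp (Section~\ref{sec:disc}). We also cover some discontinuous policies, including $\epsilon$-greedy policies in a restricted regime.

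\textbf{Fitted SARSA.} The leading term is unchanged if the policy is updated only every $B$ steps (Theorem~\ref{thm:fitted}).

\subsection{Related Work}

\textbf{Finite-sample analysis for SARSA.} The closest results after \cite{ZXL} all use projection and Lipschitz policies. Kim and Laber \cite{KL} save a logarithmic factor and study an implicit variant. Mangold, Berthier and Moulines \cite{MBM} give a refined analysis of fitted and federated SARSA. Their single-agent noise term is proportional to the mixing time multiplied by the squared worst-case update, and their condition on the Lipschitz constant depends on the radius. Zhang, Tachet des Combes and Laroche \cite{ZTL} allow any Lipschitz constant when rewards are small, but prove convergence only to a region. Section~\ref{sec:disc} shows that our theorem gives convergence to a point whenever their bound on that region is nontrivial.

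\textbf{Analyses without projection.} For temporal difference (TD) learning with a fixed policy, such analyses include \cite{SY} and the high-probability boundedness theorem of \cite{LO}. Both use mixing. For linear Q-learning, boundedness is known when the softmax temperature is rescaled with $\|\theta\|$ \cite{Meyn,LXZ}, which makes the policy change slowly at large parameters. We use no such rescaling.

\textbf{Deterministic analyses.} Schapire and Warmuth \cite{SW} analyzed TD learning on arbitrary sequences and obtained loss bounds for a modified TD($\lambda$). Our energy inequality is in that spirit. Theorem~\ref{thm:bounded}(2) is an analogue, for bootstrapped updates, of the perceptron cycling theorem \cite{BL} and of the boundedness of successive projections onto finitely many hyperplanes \cite{ADW}.

\textbf{Stochastic approximation.} Poisson equations, perturbed Lyapunov functions and the role of the long-run variance are classical \cite{BMP,KY}. Conditional excitation conditions come from adaptive filtering \cite{Guo}. We use these tools in place of the auxiliary Markov chains of \cite{ZXL}.

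\section{Preliminaries}

\subsection{Markov Decision Process}

A Markov decision process (MDP) has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $\mathsf P$, a reward function with $|r|\le r_{\max}$, and a discount factor $\gamma\in[0,1)$. We write $\nu=1-\gamma$, and $z=(x,a)$ for a state-action pair. All functions are assumed jointly measurable. Vector norms are Euclidean, and $\tv(P,Q)=\sup_S|P(S)-Q(S)|$. The letter $c$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le cb$.

\subsection{Linear Function Approximation}

Action values are approximated by $Q_\theta(z)=\phi(z)^\top\theta$, where $\phi(z)\in\R^N$ and $\|\phi(z)\|\le1$. The temporal difference and the update direction are
\[
\delta(\theta;z,z')=r(z)+\gamma Q_\theta(z')-Q_\theta(z),\qquad
g(\theta;z,z')=\phi(z)\,\delta(\theta;z,z').
\]
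Both are $2$-Lipschitz in $\theta$.

\section{Finite-Sample Analysis for SARSA}

\subsection{SARSA with Linear Function Approximation}

A policy improvement operator assigns a policy $\pi_\theta$ to each $\theta$. The resulting kernel on state-action pairs is $K_\theta(z,dz')=\mathsf P(dx'|z)\pi_\theta(a'|x')$. Fix $R\in(0,\infty]$ and a deterministic $\theta_0$ with $\|\theta_0\|\le R$. Starting from any $Z_0$, SARSA generates
\begin{equation}\label{eq:sarsa}
Z_{t+1}\sim K_{\theta_t}(Z_t,\cdot),\qquad
g_t=g(\theta_t;Z_t,Z_{t+1}),\qquad
\theta_{t+1}=\operatorname{proj}_R(\theta_t+\alpha_tg_t),
\end{equation}
where $\operatorname{proj}_R$ is the projection onto the centered ball of radius $R$. The original, unprojected algorithm is the case $R=\infty$. We write $\phi_t=\phi(Z_t)$, and $\E_t$ for expectation given $Z_0,\dots,Z_t$.

We measure mixing by
\[
\tau(\theta)=1+\sum_{k\ge1}\sup_{z,z'}\tv\big(K_\theta^k(z,\cdot),K_\theta^k(z',\cdot)\big).
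\]
If $\tau(\theta)<\infty$, then $K_\theta$ has a unique invariant law $\mu_\theta$. Let $\E_\theta$ denote expectation for the stationary chain with kernel $K_\theta$. The mean update is
\[
\bar g(\theta)=\E_\theta\, g(\theta;Z_0,Z_1)=A_\theta\theta+b_\theta,\qquad
A_\theta=\E_\theta[\phi_0(\gamma\phi_1-\phi_0)^\top],\quad b_\theta=\E_\theta[\phi_0r(Z_0)].
\]

Let $\theta^*$ satisfy $\tau(\theta^*)<\infty$, $\bar g(\theta^*)=0$ and $\|\theta^*\|\le R$. Lemma~\ref{lem:suff} below gives conditions for its existence. Put $g_t^*=g(\theta^*;Z_t,Z_{t+1})$ and define
\begin{align*}
\sigma^2&=\E_{\theta^*}\|g_0^*\|^2+2\sum_{k\ge1}\E_{\theta^*}\ip{g_0^*}{g_k^*},&
D&=\sup_{z,z'}|\delta(\theta^*;z,z')|,\\
\beta&=\sup_z\Big|\int\delta(\theta^*;z,z')K_{\theta^*}(z,dz')\Big|,&
\Delta&=\sup_{x,a,a'}|Q_{\theta^*}(x,a)-Q_{\theta^*}(x,a')|.
\end{align*}
These are the long-run variance, the largest temporal difference, the Bellman residual and the largest action gap at $\theta^*$.

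Let $\Theta$ be a set that contains $\theta^*$ and, on every sample path, all the iterates. We need \emph{either one} of the following two assumptions. With their constants $L$ and $\tau$, we set
\[
\Lambda=L(\gamma\Delta+2\tau\beta).
\]

\begin{assumption}[Lipschitz policies]\label{as:lip}
For all $\theta,\theta'\in\Theta$ and $x\in\mathcal X$,
\begin{equation}\label{eq:lip}
\tv(\pi_\theta(\cdot|x),\pi_{\theta'}(\cdot|x))\le L\|\theta-\theta'\|,\qquad \tau(\theta)\le\tau .
\end{equation}
Moreover, for some $w\in(0,2]$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:drift}
\ip{\theta-\theta^*}{\bar g(\theta)}\le-w\|\theta-\theta^*\|^2 .
\end{equation}
In this case we put $n=1$.
\end{assumption}

\begin{assumption}[Possibly discontinuous policies]\label{as:calm}
We have $\tau(\theta^*)\le\tau$ and, for all $\theta\in\Theta$ and $x\in\mathcal X$,
\begin{equation}\label{eq:calm}
\tv(\pi_\theta(\cdot|x),\pi_{\theta^*}(\cdot|x))\le L\|\theta-\theta^*\|.
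\end{equation}
There are an integer $n\ge1$ and $\omega>0$ such that $\frac1n\sum_{k=0}^{n-1}\E_t[\phi_{t+k}\phi_{t+k}^\top]\succeq\omega I$ almost surely for all $t$. Finally, $0<w\le\nu\omega-\Lambda$.
\end{assumption}

Since $\omega\le1$, we have $w\le2$ in both cases.

\subsection{Finite-Sample Analysis}

Fix a horizon $T\ge1$. A deterministic number $G>0$ is an \emph{envelope} if $D+2\|\theta_t-\theta^*\|\le G$ for all $t\le T$ on every sample path. If $R<\infty$, then $D+4R$ is an envelope. Theorem~\ref{thm:bounded} supplies envelopes for $R=\infty$. Given an envelope, let
\[
\kappa=n+\tau+L\tau^2G,\qquad \zeta=1+\frac{G}{R-\|\theta^*\|}.
\]
Thus $\zeta=1$ for unprojected SARSA. Bounds that contain $\zeta$ are asserted only when $\|\theta^*\|<R$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lip} or Assumption~\ref{as:calm} holds. Let $\alpha_t=1/(w(t+t_0))$ with $t_0\ge1$, let $G$ be an envelope, and put $T_0=t_0+\kappa/w^2$. Then
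\begin{align}
\E\|\theta_T-\theta^*\|^2&\le c\,G^2\,\frac{T_0}{T},\label{eq:main1}\\
\E\|\theta_T-\theta^*\|^2&\le\frac{\sigma^2}{w^2T}+c\,\zeta G^2\Big(\frac{T_0}{T}\Big)^{3/2}.\label{eq:main2}
\end{align}
In particular, unprojected SARSA with $t_0\ge64/(\nu w)$ satisfies
\begin{equation}\label{eq:main3}
\E\|\theta_T-\theta^*\|^2\le\frac{\sigma^2}{w^2T}+O\Big(\frac{\log^{7/4}T}{T^{3/2}}\Big).
\end{equation}
The logarithm can be omitted if $\phi$ takes finitely many values.
\end{theorem}

The hypotheses of \cite[Theorem 1]{ZXL} imply Assumption~\ref{as:lip} on the projection ball. Their Lipschitz constant $C$ gives $L\le C|\mathcal A|/2$, and their mixing bound $m\rho^k$ gives $\tau\le1+\sum_{k\ge0}\min\{1,2m\rho^k\}$. Their Lemma~4 is exactly \eqref{eq:drift}. Their smallness condition on $C$ also forces $L\tau G\lesssim1$ (taking $m\ge1$), so that $\kappa\lesssim\tau$.

In their setting, \eqref{eq:main1} with $t_0=1$ therefore gives $c\tau G^2/(w^2T)$ for every $T$, with no logarithms. Inequality \eqref{eq:main2} goes further and replaces $c\tau G^2$ in the leading term by $\sigma^2$. Lemma~\ref{lem:feedback} shows that $\sigma\le D+2\sqrt\tau\beta$. Hence mixing affects the noise in the leading term only through the Bellman residual.

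\begin{theorem}\label{thm:const}
Suppose that Assumption~\ref{as:lip} or Assumption~\ref{as:calm} holds. Let $\alpha_t=\alpha\le1/(2w)$ and let $G$ be an envelope. Then
\[
\E\|\theta_T-\theta^*\|^2\le\frac{\alpha\sigma^2}{2w}+c\,\zeta G^2\Big(e^{-2w\alpha T}+\Big(\frac{\alpha\kappa}{w}\Big)^{3/2}\Big).
\]
\end{theorem}

The next theorem is deterministic and uses neither assumption. For a finite subset $F$ of the unit ball, let $\mathcal U$ be the family of subspaces spanned by subsets of $F$, including $\{0\}$. Put
\[
\chi=\min\{\operatorname{dist}(\phi,U):U\in\mathcal U,\ \phi\in F\setminus U\}\in(0,1],
\]
with $\chi=1$ if $F=\{0\}$.

\begin{theorem}\label{thm:bounded}
Let $\phi_t\in\R^N$ and $r_t\in\R$ be arbitrary sequences with $\|\phi_t\|\le1$ and $|r_t|\le\bar r$. Let $\nu/64\ge\alpha_0\ge\alpha_1\ge\dots>0$, and let
\[
\theta_{t+1}=\theta_t+\alpha_t\big(r_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t\big)\phi_t .
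\]
(1) For every $T$, we have $\|\theta_T\|^2\le2\|\theta_0\|^2+12\bar r^2\nu^{-1}\sum_{t<T}\alpha_t$.

\noindent(2) If all the $\phi_t$ lie in a finite set $F$, then
\[
\sup_t\|\theta_t\|^2\le2\|\theta_0\|^2+2\bar r^2\Big(\frac{27}{\nu\chi}\Big)^{2N}.
\]
\end{theorem}

Thus, with these step sizes, SARSA cannot diverge on a finite MDP. This covers greedy, $\epsilon$-greedy and softmax policies, with any exploration schedule.

When $R=\infty$, the error $\theta_t-\theta^*$ obeys the same recursion with rewards $\delta(\theta^*;Z_t,Z_{t+1})$, which are bounded by $D$. So, if $\alpha_0\le\nu/64$, the two parts of the theorem give the respective envelopes
\begin{equation}\label{eq:env}
G=D+3\|\theta_0-\theta^*\|+7D\Big(\frac1\nu\sum_{t<T}\alpha_t\Big)^{1/2},\qquad
G=D+3\|\theta_0-\theta^*\|+3D\Big(\frac{27}{\nu\chi}\Big)^N .
\end{equation}

Finally, the leading term of Theorem~\ref{thm:main} is optimal.

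\begin{theorem}\label{thm:lower}
Fix $\gamma\in[0,1)$, $w\in(0,\nu]$, $s\in(0,1]$ and $\eta\in(0,1/8)$, and let $\sigma_0^2=(2-s)/(4s)$. There is a family of two-state problems, differing only in $\mathsf P$, with the following properties. Each satisfies Assumption~\ref{as:lip} on $\Theta=\R$ with this $w$, and has $\tau\le2/s$, $D\le1$ and $\sigma^2\le\sigma_0^2$. For any rule for choosing actions and any estimators $\hat\theta_T$ based on $T$ transitions,
\[
\liminf_{T\to\infty}\ T\sup_{\mathsf P}\E|\hat\theta_T-\theta^*|^2\ge(1-4\eta)^2\,\frac{\sigma_0^2}{w^2}.
\]
\end{theorem}

Since $\sigma_0^2\ge\tau/8$ in this family, linear dependence on the mixing time is also unavoidable in the worst case.

\subsection{Outline of Technical Proof of Theorem~\ref{thm:main}}

Write $e_t=\theta_t-\theta^*$. Complete proofs are in the supplementary materials.

\textbf{Step 1.} Pathwise stability. The feature used for bootstrapping at time $t$ is the one updated at time $t+1$. Any growth caused by the bootstrap term is therefore paid back one step later. The energy $\|\theta_t\|^2-\alpha_t(\phi_t^\top\theta_t)^2$ records this cancellation and yields an envelope.

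\textbf{Step 2.} First-order bias. We construct a process $H_t$ such that $\ip{e_t}{g_t+H_{t+1}-H_t}$ has conditional mean at most $-w\|e_t\|^2$, up to a small error. The drift is then visible in a single step of $\|e_t\|^2+2\alpha_t\ip{e_t}{H_t}$, so no mixing window of logarithmic length is needed.

\textbf{Step 3.} Second-order term. The coefficient of $\alpha_t^2$ in this recursion is $\|g_t\|^2+2\ip{g_t}{H_{t+1}}$. Its stationary mean at $\theta^*$ is exactly $\sigma^2$. A further Poisson equation lets us replace it by that mean.

\textbf{Step 4.} Recursion. Solving the recursion crudely gives \eqref{eq:main1}. Substituting this bound into the error terms gives \eqref{eq:main2}.

\section{Finite-Sample Analysis for Fitted SARSA Algorithm}

Fitted SARSA \cite{ZXL} updates its policy every $B$ steps. It is obtained from \eqref{eq:sarsa} by drawing
\[
Z_{t+1}\sim K_{\vartheta_t}(Z_t,\cdot),\qquad \vartheta_t=\theta_{B\lfloor t/B\rfloor}.
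\]
The horizon $T$ still counts samples, and the assumptions now refer to this process.

\begin{theorem}\label{thm:fitted}
For every integer $B\ge1$, Theorems~\ref{thm:main} and~\ref{thm:const} hold for fitted SARSA with
\[
\kappa=n+\tau+L\tau(\tau+B-1)G,\qquad T_0=t_0+B-1+\kappa/w^2 .
\]
\end{theorem}

In terms of the number of samples $T$, the bound of \cite[Theorem 3]{ZXL} contains a term of order $BG^2\log(T/B)/(w^2T)$. In \eqref{eq:main2}, $B$ affects only the remainder.

\section{Discussion of the Assumptions on the Policy}\label{sec:disc}

\textbf{A condition without a radius.} The matrices $A_\theta$ are negative definite when the features are linearly independent under $\mu_\theta$ \cite{TVR}. Uniform negative definiteness gives a direct test for \eqref{eq:drift}.

\begin{lemma}\label{lem:suff}
Let $w_0>0$, and let $\Theta$ be $\R^N$ or a closed centered ball of radius at least $r_{\max}/w_0$. Suppose that \eqref{eq:lip} holds and that $v^\top A_\theta v\le-w_0\|v\|^2$ for all $\theta\in\Theta$ and $v\in\R^N$. Then $\bar g$ has a zero $\theta^*$ with $\|\theta^*\|\le r_{\max}/w_0$, and
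\[
\ip{\theta-\theta^*}{\bar g(\theta)}\le-(w_0-\Lambda)\|\theta-\theta^*\|^2\quad(\theta\in\Theta),\qquad
\Lambda\le\frac{10L\tau r_{\max}}{w_0}.
\]
\end{lemma}

So it suffices that $\Lambda<w_0$. With $L$, $\tau$ and $w_0$ fixed, this holds for small enough rewards. If $\beta=0$, it reads $\gamma L\Delta<w_0$ and does not involve mixing.

For a pure softmax policy, $w_0$ may degenerate as $\|\theta\|\to\infty$. On a finite MDP this causes no difficulty, because Theorem~\ref{thm:bounded}(2) lets us take $\Theta$ to be a ball that does not depend on the temperature. If the uniform policy induces an irreducible aperiodic chain and the features span $\R^N$, then the lemma applies with $\Lambda<w_0$ at all sufficiently high temperatures.

\textbf{The threshold is sharp.} Take one state, actions $\{0,1\}$, $r(a)=a$ and $\phi\equiv1$. Let $\pi_\theta(1)$ be $\nu\theta$ clipped to $[0,1]$. At $\theta^*=1/(2\nu)$ we have $L=\nu$, $\tau=1$, $\Delta=0$ and $\beta=1/2$. Hence $\Lambda=w_0=\nu\omega$ with $\omega=1$. Every point of $[0,1/\nu]$ is a zero of $\bar g$, and SARSA started from $\theta_0=0$ and action $0$ never moves. Thus equality cannot be allowed in either $\Lambda<w_0$ or $\Lambda<\nu\omega$.

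\textbf{From a region to a point.} Under assumptions that imply \eqref{eq:lip}, the bound of \cite{ZTL} for projected SARSA is
\[
\limsup_t\E\|\theta_t-\theta^*\|\le\frac{6\sqrt2L_w(1+4R)}{\eta_0(1-L_w)}.
\]
Here $L_w<1$ is a Lipschitz constant of $\psi(\theta)=-A_\theta^{-1}b_\theta$, and $\|I+\alpha A_\theta\|^2\le1-\eta_0\alpha$ for small $\alpha$. The last inequality gives $v^\top A_\theta v\le-\eta_0\|v\|^2/2$. Their bound is below the trivial value $2R$ only if $L_w<\eta_0/16$. In that case, with $e=\theta-\theta^*$,
\[
\ip{e}{\bar g(\theta)}=e^\top A_\theta e-e^\top A_\theta\big(\psi(\theta)-\psi(\theta^*)\big)
\le-\Big(\frac{\eta_0}2-2L_w\Big)\|e\|^2\le-\frac{3\eta_0}8\|e\|^2 .
\]
So Assumption~\ref{as:lip} holds, and Theorem~\ref{thm:main} gives convergence to $\theta^*$ itself.

\textbf{$\epsilon$-greedy policies.} Consider a finite MDP that is irreducible and aperiodic under the uniform policy, with features spanning $\R^N$. An $\epsilon$-greedy policy gives each action probability at least $\epsilon/|\mathcal A|$. Whatever the history, each state-action pair is then visited within $|\mathcal X|$ steps with probability bounded below. This gives the excitation condition of Assumption~\ref{as:calm} with $n=|\mathcal X|+1$.

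Suppose that, in every state, the best action for $Q_{\theta^*}$ leads by at least $\Delta_{\min}>0$. The policy is then constant on $\|\theta-\theta^*\|<\Delta_{\min}/2$, so \eqref{eq:calm} holds with $L=2(1-\epsilon)/\Delta_{\min}$. Theorem~\ref{thm:main} applies from every initial point if $\Lambda<\nu\omega$. This is restrictive: it requires heavy exploration, or else a small discount factor and a small residual. Some restriction is necessary in view of \cite{G96}.

\section{Conclusion}

Linear SARSA needs no projection. Its iterates obey deterministic bounds for every policy. When its mean update is stable in the sense above, it attains the minimax leading error $\sigma^2/(w^2T)$. The step size still requires a lower bound on the stability margin, and we have not addressed the quality of the limiting policy.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Useful Lemmas for Proof of Theorem~\ref{thm:main}}

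We work with fitted SARSA and the constants of Theorem~\ref{thm:fitted}. Ordinary SARSA is the case $B=1$. Each of $1$, $n$, $\tau$, $L\tau^2G$ and $L\tau BG$ is at most $\kappa$.

For $t\le T$, the envelope gives $\|e_t\|\le G/2$ and $\sup_{z,z'}\|g(\theta_t;z,z')\|\le G$. For $t<T$ and either step-size rule,
\begin{equation}\label{eq:slow}
\|e_{t+1}-e_t\|\le\alpha_tG,\qquad 0\le\alpha_t-\alpha_{t+1}\le w\alpha_t^2\le2\alpha_t^2 .
\end{equation}
Call $t<T$ \emph{admissible} if the step size is constant or if $t\ge B$. When $t\ge B$, we have $B\lfloor t/B\rfloor\ge t/2$. So, for admissible $t$, all step sizes used since the last policy update are at most $2\alpha_t$, and
\begin{equation}\label{eq:lag}
\|\vartheta_t-\theta_t\|\le2BG\alpha_t .
\end{equation}

For a bounded vector-valued function $f$, let $\osc f=\sup_{z,z'}\|f(z)-f(z')\|$. We repeatedly use the two inequalities
\[
\Big\|\int f\,d(P-Q)\Big\|\le\tv(P,Q)\osc f,\qquad
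\tv(K_\theta(z,\cdot),K_{\theta'}(z,\cdot))\le\sup_x\tv(\pi_\theta(\cdot|x),\pi_{\theta'}(\cdot|x)).
\]
Fix a reference pair $z_\circ$.

\begin{lemma}\label{lem:poisson}
Let $\tau(\theta)\le\tau$ and let $f$ be bounded. There is a unique bounded $u$ such that $u(z_\circ)=0$ and $u-K_\theta u-f$ is constant. It satisfies
\[
u-K_\theta u=f-\mu_\theta f,\qquad \|u\|_\infty\le\osc u\le2\tau\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Since $\sum_{k\ge0}\osc(K_\theta^kf)\le\tau\osc f$, the series $u=\sum_{k\ge0}(K_\theta^kf-K_\theta^kf(z_\circ))$ converges uniformly and obeys the bound. Telescoping gives the equation. If $v$ is the difference of two solutions, then $v-K_\theta v$ is constant. Hence $\osc v=\osc(K_\theta^kv)\to0$, and so $v=0$.
\end{proof}

We call $u$ the Poisson solution for $(K_\theta,f)$. Let $f_\theta(z)=\int g(\theta;z,z')K_\theta(z,dz')$, so that $\mu_\theta f_\theta=\bar g(\theta)$. Let $h$ be the Poisson solution for $(K_{\theta^*},f_{\theta^*})$. Since $\|f_{\theta^*}\|_\infty\le\beta\le D$, we have $\|h\|_\infty\le\osc h\le2\tau\beta$. Define
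\[
M(z,z')=g(\theta^*;z,z')+h(z')-h(z).
\]

\begin{lemma}\label{lem:feedback}
Suppose that $\tau(\theta^*)\le\tau$ and that \eqref{eq:calm} holds. Then, for all $z$ and all $\theta\in\Theta$,
\[
\Big\|\int M(z,z')K_\theta(z,dz')\Big\|\le\Lambda\|\theta-\theta^*\|.
\]
Moreover, $\Lambda\le4L\tau D$ and $\sigma\le D+2\sqrt\tau\beta$.
\end{lemma}

\begin{proof}
The integral vanishes at $\theta^*$, by Lemma~\ref{lem:poisson} and $\bar g(\theta^*)=0$. It therefore equals
\[
\int\mathsf P(dx'|z)\sum_{a'}\big(\pi_\theta(a'|x')-\pi_{\theta^*}(a'|x')\big)M(z,(x',a')).
\]
The oscillation of $M$ in $a'$ is at most $\gamma\Delta+2\tau\beta$, which proves the first claim. Subtracting two values of $\delta(\theta^*;z,(x',\cdot))$ shows that $\gamma\Delta\le2D$. Hence $\Lambda\le4L\tau D$.

The covariances in the definition of $\sigma^2$ are absolutely summable, so $\sigma^2=\lim_m m^{-1}\E_{\theta^*}\|\sum_{t<m}g_t^*\|^2$. Under $\E_{\theta^*}$, the terms $g_t^*-f_{\theta^*}(Z_t)$ are martingale differences with second moment at most $D^2$. The centered sequence $f_{\theta^*}(Z_t)$ has long-run variance at most
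\[
\beta^2+2\beta\sum_{k\ge1}\osc(K_{\theta^*}^kf_{\theta^*})\le4\tau\beta^2 .
\]
The triangle inequality in $L^2$ gives the bound on $\sigma$.
\end{proof}

\begin{lemma}\label{lem:corr}
Under either assumption, there is an adapted process $(H_t)_{t\le T}$ such that
\begin{equation}\label{eq:H1}
\|H_t-h(Z_t)\|\lesssim\kappa\|e_t\|,\qquad\|H_t\|\lesssim\kappa G,
\end{equation}
and, for admissible $t$,
\begin{equation}\label{eq:H2}
\ip{e_t}{\E_t[g_t+H_{t+1}-H_t]}\le-w\|e_t\|^2+c\,\alpha_t\kappa G\|e_t\|.
\end{equation}
\end{lemma}

\begin{proof}
The second bound in \eqref{eq:H1} follows from the first, because $\|h\|_\infty\le2\tau G$.

\textbf{Under Assumption~\ref{as:lip}.} Let $h_\theta$ be the Poisson solution for $(K_\theta,f_\theta)$, and put $H_t=h_{\theta_t}(Z_t)$. Take $\theta,\theta'\in\Theta$ within distance $(G-D)/2$ of $\theta^*$. Then
\[
\osc h_{\theta'}\le2\tau G,\qquad \|f_\theta-f_{\theta'}\|_\infty\le(2+2LG)\|\theta-\theta'\|.
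\]
By uniqueness, $h_\theta-h_{\theta'}$ is the Poisson solution for the kernel $K_\theta$ and the function $f_\theta-f_{\theta'}+(K_\theta-K_{\theta'})h_{\theta'}$. Therefore
\begin{equation}\label{eq:hlip}
\|h_\theta-h_{\theta'}\|_\infty\le2\tau(2+2LG+2L\tau G)\|\theta-\theta'\|\le8\kappa\|\theta-\theta'\|.
\end{equation}
Taking $\theta'=\theta^*$ gives \eqref{eq:H1}.

The function $z'\mapsto g(\theta_t;Z_t,z')+h_{\theta_t}(z')-H_t$ has oscillation at most $4\tau G$. Its integral against $K_{\theta_t}(Z_t,\cdot)$ is $\bar g(\theta_t)$. By \eqref{eq:lag}, replacing this kernel by $K_{\vartheta_t}(Z_t,\cdot)$ changes the integral by at most $8L\tau BG^2\alpha_t\le8\kappa G\alpha_t$. By \eqref{eq:slow} and \eqref{eq:hlip}, we also have $\|H_{t+1}-h_{\theta_t}(Z_{t+1})\|\le8\kappa G\alpha_t$. Hence
\[
\|\E_t[g_t+H_{t+1}-H_t]-\bar g(\theta_t)\|\le16\kappa G\alpha_t ,
\]
and \eqref{eq:drift} gives \eqref{eq:H2}.

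\textbf{Under Assumption~\ref{as:calm}.} Put $\Phi_t=\phi_t\phi_t^\top$ and $J_t=\phi_t(\gamma\phi_{t+1}-\phi_t)^\top$. Define
\[
P_t=\sum_{k=0}^{n-1}\frac{n-1-k}{n}\,\E_t\Phi_{t+k},\qquad
S_t=-\frac\gamma2\Phi_t-\nu P_t,\qquad H_t=h(Z_t)+S_te_t .
\]
Then $\|S_t\|\le n$, which gives \eqref{eq:H1}. The tower property yields
\[
\Phi_t+\E_tP_{t+1}-P_t=\frac1n\sum_{k=0}^{n-1}\E_t\Phi_{t+k}\succeq\omega I .
\]
The inequality $2ab\le a^2+b^2$ yields
\[
e_t^\top J_te_t\le e_t^\top\Big[\frac\gamma2(\Phi_{t+1}-\Phi_t)-\nu\Phi_t\Big]e_t .
\]
Together these give $e_t^\top\E_t[J_t+S_{t+1}-S_t]e_t\le-\nu\omega\|e_t\|^2$.

Since $g_t=g_t^*+J_te_t$,
\[
g_t+H_{t+1}-H_t=M(Z_t,Z_{t+1})+(J_t+S_{t+1}-S_t)e_t+S_{t+1}(e_{t+1}-e_t).
\]
The last term has norm at most $nG\alpha_t$. By Lemma~\ref{lem:feedback} and \eqref{eq:lag},
\[
\|\E_tM(Z_t,Z_{t+1})\|\le\Lambda\|e_t\|+2\Lambda BG\alpha_t\le\Lambda\|e_t\|+8\kappa G\alpha_t .
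\]
Now \eqref{eq:H2} follows from $w\le\nu\omega-\Lambda$.
\end{proof}

Put $y_t=\E\|e_t\|^2$ and $\rho_t=\sqrt{y_t}+\alpha_t\kappa G$.

\begin{lemma}\label{lem:rec}
There are real sequences $V_t$ and $W_t$ such that, for $t\le T$,
\begin{equation}\label{eq:close}
|V_t-y_t|\lesssim\alpha_t\kappa G^2,\qquad |W_t-y_t|\lesssim\alpha_t\kappa G\rho_t,
\end{equation}
and, for admissible $t$,
\begin{align}
V_{t+1}&\le(1-2w\alpha_t)V_t+c\,\alpha_t^2\kappa G^2,\label{eq:V}\\
W_{t+1}&\le(1-2w\alpha_t)W_t+\alpha_t^2\big(\sigma^2+c\,\zeta\kappa G\rho_t\big).\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let
\[
v(z,z')=\|g(\theta^*;z,z')\|^2+2\ip{g(\theta^*;z,z')}{h(z')},
\]
so that $|v|\le5\tau D^2$. The function $h$ differs from $\sum_{k\ge0}K_{\theta^*}^kf_{\theta^*}$ by a constant, and $\E_{\theta^*}g_0^*=0$. Hence $\E_{\theta^*}v(Z_0,Z_1)=\sigma^2$.

Let $\ell$ be the Poisson solution for the kernel $K_{\theta^*}$ and the function $z\mapsto\int v(z,z')K_{\theta^*}(z,dz')$. Then
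\begin{equation}\label{eq:ell}
\|\ell\|_\infty\le10\tau^2D^2,\qquad
\int\big(v(z,z')+\ell(z')-\ell(z)\big)K_{\theta^*}(z,dz')=\sigma^2\quad\text{for all }z .
\end{equation}
Define
\[
V_t=\E\big[\|e_t\|^2+2\alpha_t\ip{e_t}{H_t}\big],\qquad W_t=V_t+\alpha_t^2\,\E\ell(Z_t).
\]
The bounds \eqref{eq:close} follow from \eqref{eq:H1} and \eqref{eq:ell}.

\textbf{Step 2.} Write $\alpha=\alpha_t$, $\tilde e=e_t+\alpha g_t$ and $e_{t+1}=\tilde e-p$. The vector $p$ is the correction made by the projection, and it vanishes if $R=\infty$. Both $\theta^*$ and $\theta_t$ lie in the ball, so $\|e_{t+1}\|\le\|\tilde e\|$ and $\|p\|\le\alpha G$. If $p\ne0$, then $\|e_{t+1}\|\ge R-\|\theta^*\|$. Consequently $\|p\|\le\alpha\zeta\|e_{t+1}\|$ as well.

By \eqref{eq:slow} and \eqref{eq:H1},
\[
\|e_{t+1}\|^2+2\alpha_{t+1}\ip{e_{t+1}}{H_{t+1}}
\le\|\tilde e\|^2+2\alpha\ip{\tilde e}{H_{t+1}}+c\,\alpha\kappa G\big(\|p\|+\alpha\|e_{t+1}\|\big).
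\]
With $\xi_t=\|g_t\|^2+2\ip{g_t}{H_{t+1}}$, the first two terms on the right equal
\[
\|e_t\|^2+2\alpha\ip{e_t}{H_t}+2\alpha\ip{e_t}{g_t+H_{t+1}-H_t}+\alpha^2\xi_t .
\]
Taking expectations and applying \eqref{eq:H2} gives
\begin{equation}\label{eq:basic}
V_{t+1}\le V_t-2w\alpha y_t+\alpha^2\E\xi_t+c\,\alpha\kappa G\,\E\big[\|p\|+\alpha\|e_t\|+\alpha\|e_{t+1}\|\big].
\end{equation}
The last two terms are at most $c\alpha^2\kappa G^2$. By \eqref{eq:close} and $w\le2$, replacing $y_t$ by $V_t$ costs at most the same amount. This proves \eqref{eq:V}.

\textbf{Step 3.} Both $\E\|e_t\|$ and $\E\|e_{t+1}\|$ are at most $\rho_t$. So the last term of \eqref{eq:basic} is at most $c\alpha^2\zeta\kappa G\rho_t$. From $\|g_t-g_t^*\|\le2\|e_t\|$ and \eqref{eq:H1},
\[
\E|\xi_t-v(Z_t,Z_{t+1})|\lesssim\kappa G\,\E\big[\|e_t\|+\|e_{t+1}\|\big]\lesssim\kappa G\rho_t .
\]
Replacing $K_{\theta^*}$ by $K_{\vartheta_t}$ in \eqref{eq:ell}, and using \eqref{eq:calm} and \eqref{eq:lag}, we get
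\[
\E\big[v(Z_t,Z_{t+1})+\ell(Z_{t+1})-\ell(Z_t)\big]
\le\sigma^2+cL\tau^2G^2\big(\sqrt{y_t}+BG\alpha\big)\le\sigma^2+c\kappa G\rho_t .
\]
The last inequality uses $L\tau^2G\le\kappa$ and $(L\tau BG)\tau\le\kappa^2$. Finally,
\[
(\alpha_t^2-\alpha_{t+1}^2)\|\ell\|_\infty\lesssim\alpha^3\kappa^2G^2\le\alpha^2\kappa G\rho_t .
\]
Combining these estimates with \eqref{eq:basic} gives
\[
W_{t+1}\le W_t-2w\alpha y_t+\alpha^2(\sigma^2+c\,\zeta\kappa G\rho_t).
\]
Replacing $y_t$ by $W_t$ by means of \eqref{eq:close} proves \eqref{eq:W}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:const} and \ref{thm:fitted}}

\textbf{Decaying step size.} If $T<T_0$, then \eqref{eq:main1} and \eqref{eq:main2} follow from $y_T\le G^2/4$. Otherwise let $t_1=\lceil T_0\rceil\le T$. Since $\max\{2,B,t_0\}\le t_1\le2T_0$, every $t\in[t_1,T)$ is admissible. For $t\ge t_1$ we have $\alpha_t\kappa\le2T_0/t\le2$. In particular, \eqref{eq:close} gives $|V_{t_1}|+|W_{t_1}|\lesssim G^2$.

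Put $\Gamma_t=(t+t_0-1)(t+t_0-2)$. For $t\ge t_1$,
\[
\Gamma_{t+1}(1-2w\alpha_t)=\Gamma_t,\qquad \Gamma_{t+1}\alpha_t^2\le w^{-2},\qquad t(t-1)\le\Gamma_t\le4t^2 .
\]
Multiply \eqref{eq:V} by $\Gamma_{t+1}$ and sum. For $t_1\le t\le T$, this gives
\[
\Gamma_tV_t\le cG^2T_0^2+c\,t\kappa G^2/w^2\lesssim G^2T_0t .
\]
By \eqref{eq:close}, $y_t\lesssim G^2T_0/t$. This proves \eqref{eq:main1}, and it also shows that $\rho_t\lesssim G\sqrt{T_0/t}$.

Treating \eqref{eq:W} in the same way gives
\[
\Gamma_TW_T\le cG^2T_0^2+\frac{(T-1)\sigma^2}{w^2}+c\,\zeta G^2T_0\sum_{t=t_1}^{T-1}\sqrt{\frac{T_0}t}
\le\frac{(T-1)\sigma^2}{w^2}+c\,\zeta G^2T_0^{3/2}T^{1/2}.
\]
Divide by $\Gamma_T\ge T(T-1)$ and use $|W_T-y_T|\lesssim G^2(T_0/T)^{3/2}$. This proves \eqref{eq:main2}.

If $R=\infty$ and $t_0\ge64/(\nu w)$, then $\alpha_0\le\nu/64$. The first envelope in \eqref{eq:env} is $O(\sqrt{\log T})$, and hence so is $T_0$. This gives \eqref{eq:main3}. The second envelope does not depend on $T$, which gives the statement for finitely many features.

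\textbf{Constant step size.} Let $\epsilon=\alpha\kappa/w$. The claim is trivial if $\epsilon>1$, so assume $\epsilon\le1$. Then $\alpha\kappa\le2\epsilon$ and $|V_0|+|W_0|\lesssim G^2$. Iterating \eqref{eq:V} and using \eqref{eq:close} gives
\[
y_t\lesssim G^2(e^{-2w\alpha t}+\epsilon),\qquad\text{and hence}\qquad\rho_t\lesssim G(e^{-w\alpha t}+\sqrt\epsilon).
\]
Now iterate \eqref{eq:W}, using
\[
\sum_{t<T}(1-2w\alpha)^{T-1-t}\le\frac1{2w\alpha},\qquad
\sum_{t<T}(1-2w\alpha)^{T-1-t}e^{-w\alpha t}\lesssim\frac{e^{-w\alpha T}}{w\alpha}.
\]
Together with \eqref{eq:close}, this yields
\[
y_T\le\frac{\alpha\sigma^2}{2w}+c\,\zeta G^2\big(e^{-2w\alpha T}+\epsilon e^{-w\alpha T}+\epsilon^{3/2}\big).
\]
The middle term in the parentheses is at most the sum of the other two. \qed

\section{Proof of Theorem~\ref{thm:bounded}}

For $\|\phi\|\le1$, define the energy $\cE_\alpha(\theta,\phi)=\|\theta\|^2-\alpha(\phi^\top\theta)^2$. The quantity
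\begin{equation}\label{eq:mono}
\frac{\cE_\alpha(\theta,\phi)}{1-\alpha}=\|\theta\|^2+\frac{\alpha}{1-\alpha}\big(\|\theta\|^2-(\phi^\top\theta)^2\big)
\end{equation}
is at least $\|\theta\|^2$ and is non-decreasing in $\alpha\in[0,1)$.

\begin{lemma}\label{lem:energy}
Let $\|\phi\|,\|\phi'\|\le1$, $r\in\R$ and $0<\alpha\le\nu/64$. Put
\[
q=\phi^\top\theta,\quad p=\phi'^\top\theta,\quad s=\sqrt{p^2+q^2},\quad
\delta=r+\gamma p-q,\quad\theta'=\theta+\alpha\delta\phi .
\]
Then
\[
\cE_\alpha(\theta',\phi')\le\cE_\alpha(\theta,\phi)+\alpha\Big(\frac{6r^2}\nu-\frac{\nu s^2}2\Big).
\]
\end{lemma}

\begin{proof}
We have $\|\theta'\|^2\le\|\theta\|^2+2\alpha\delta q+\alpha^2\delta^2$ and $(\phi'^\top\theta')^2\ge p^2-2\alpha|p\delta|$. Also $|\delta|\le|r|+\sqrt2s$. Hence
\begin{align*}
\frac{\cE_\alpha(\theta',\phi')-\cE_\alpha(\theta,\phi)}\alpha
&\le2qr+2\gamma pq-s^2+\alpha(\delta^2+2|p\delta|)\\
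&\le2|r|s-\nu s^2+\alpha(r^2+5|r|s+5s^2)\\
&\le\frac94|r|s-\frac{3\nu}4s^2+\frac{r^2}{64}.
\end{align*}
Conclude with $\frac94|r|s\le\frac\nu4s^2+\frac{81}{16\nu}r^2$.
\end{proof}

\textbf{Part (1).} Let $E_t=\cE_{\alpha_t}(\theta_t,\phi_t)/(1-\alpha_t)$. By \eqref{eq:mono} and Lemma~\ref{lem:energy},
\[
E_{t+1}\le\frac{\cE_{\alpha_t}(\theta_{t+1},\phi_{t+1})}{1-\alpha_t}\le E_t+\frac{12\bar r^2\alpha_t}\nu .
\]
Sum over $t<T$, and use $\|\theta_T\|^2\le E_T$ and $E_0\le2\|\theta_0\|^2$.

\textbf{Part (2).} By part (1), we may assume that $\bar r>0$. Let $J=27/(\nu\chi)$ and $k_j=\bar r(J^j-1)$. Then $k_0=0$ and
\begin{equation}\label{eq:gap}
k_{j+1}-k_j=(J-1)(\bar r+k_j)\ge\frac{26(\bar r+k_j)}{\nu\chi}.
\end{equation}
Let $\Pi_U$ and $\Pi_U^\perp$ be the orthogonal projections onto $U$ and its orthogonal complement. Define
\[
\Psi_\alpha(\theta,\phi)=\max_{U\in\mathcal U}\Big\{\cE_\alpha(\Pi_U^\perp\theta,\Pi_U^\perp\phi)+k_{\dim U}^2\Big\}.
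\]
We claim that every step as in Lemma~\ref{lem:energy}, with $\phi,\phi'\in F$ and $|r|\le\bar r$, satisfies
\begin{equation}\label{eq:claim}
\Psi_\alpha(\theta',\phi')\le\Psi_\alpha(\theta,\phi).
\end{equation}
Given this claim, \eqref{eq:mono} shows that $\Psi_{\alpha_t}(\theta_t,\phi_t)/(1-\alpha_t)$ is non-increasing in $t$. This quantity is at least $\|\theta_t\|^2$, as the choice $U=\{0\}$ shows. Its initial value is at most $2(\|\theta_0\|^2+k_N^2)$. So the claim implies part (2).

\textbf{Step 1.} Let $U$ attain the maximum at $(\theta',\phi')$, and let $j=\dim U$. A hat denotes application of $\Pi_U^\perp$. It suffices to prove
\begin{equation}\label{eq:goal}
\cE_\alpha(\hat\theta',\hat\phi')\le\cE_\alpha(\hat\theta,\hat\phi).
\end{equation}
If $\phi\in U$, then $\hat\phi=0$ and $\hat\theta'=\hat\theta$, so \eqref{eq:goal} holds. Assume from now on that $\phi\notin U$, so that $\|\hat\phi\|\ge\chi$.

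The projected vectors perform a TD step with a modified reward:
\[
\hat\theta'=\hat\theta+\alpha\delta\hat\phi,\qquad
\delta=\hat r+\gamma\hat\phi'^\top\hat\theta-\hat\phi^\top\hat\theta,\qquad
\hat r:=r+(\gamma\phi'-\phi)^\top\Pi_U\theta .
\]
Put $\varrho=|\hat r|$ and $s=\big((\hat\phi^\top\hat\theta)^2+(\hat\phi'^\top\hat\theta)^2\big)^{1/2}$. If $s\ge4\varrho/\nu$, then Lemma~\ref{lem:energy} gives \eqref{eq:goal}. We suppose that $s<4\varrho/\nu$ and derive a contradiction.

Let $b=|\phi'^\top\hat\theta'|=|\hat\phi'^\top\hat\theta'|$. We have $\alpha s\le\varrho/16$, $|\delta|\le\varrho+\sqrt2s$ and $b\le s+\alpha|\delta|$. These give
\begin{equation}\label{eq:small}
\alpha|\delta|\le\varrho/8,\qquad\alpha b\le\varrho/15 .
\end{equation}

\textbf{Step 2.} We compare $U$ with $\{0\}$. Let $u=\|\Pi_U\theta'\|$. Since $|\phi'^\top\theta'|\le b+u$, the maximality of $U$ gives
\[
\|\hat\theta'\|^2-\alpha b^2+k_j^2\ge\|\hat\theta'\|^2+u^2-\alpha(b+u)^2 .
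\]
Thus $(1-\alpha)u^2-2\alpha bu\le k_j^2$, which implies $u\le(k_j+2\alpha b)/(1-\alpha)$. By \eqref{eq:small},
\[
\|\Pi_U\theta\|\le u+\alpha|\delta|\le1.02\,k_j+0.27\,\varrho .
\]
Substituting this into $\varrho\le\bar r+2\|\Pi_U\theta\|$ gives
\begin{equation}\label{eq:rho}
\varrho\le5(\bar r+k_j).
\end{equation}

\textbf{Step 3.} We compare $U$ with $U+\R\phi\in\mathcal U$, which has dimension $j+1$. Passing to this subspace removes from $\hat\theta'$ its component along $\hat\phi$. That component has length
\[
l=\frac{|\hat\phi^\top\hat\theta'|}{\|\hat\phi\|}\le\frac s\chi+\alpha|\delta|\le\frac{4.2\,\varrho}{\nu\chi}.
\]
The maximality of $U$ gives
\[
\|\hat\theta'\|^2-\alpha b^2+k_j^2\ge\|\hat\theta'\|^2-l^2-\alpha(b+l)^2+k_{j+1}^2 .
\]
By \eqref{eq:small}, it follows that
\[
k_{j+1}^2\le k_j^2+(1+\alpha)l^2+2\alpha bl\le k_j^2+\Big(\frac{5\varrho}{\nu\chi}\Big)^2 .
\]
With \eqref{eq:rho}, this yields $k_{j+1}-k_j\le25(\bar r+k_j)/(\nu\chi)$, which contradicts \eqref{eq:gap}. This proves \eqref{eq:claim}. \qed

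\section{Proof of Theorem~\ref{thm:lower}}

Take $\mathcal X=\{0,1\}$, $\mathcal A=\{-1,1\}$, $\phi\equiv1$, $r(x,a)=x$ and initial state $0$. The family is indexed by $p\in[-\eta w,\eta w]$. With probability $1-s$ the state is kept. Otherwise it is redrawn from the Bernoulli law with mean $\frac12+p+\eta a$.

Let $\theta_c=1/(2\nu)$, and let $u(\theta)$ be $(\nu-w)(\theta-\theta_c)$ clipped to $[-\eta,\eta]$. Define the Lipschitz policy
\[
\pi_\theta(\pm1|x)=\tfrac12\big(1\pm u(\theta)/\eta\big).
\]

This policy does not depend on the state. After the first step, two copies of the chain can therefore use the same actions, and they can be merged at the next redraw. Hence $\tau(\theta)\le1+\sum_{k\ge1}(1-s)^{k-1}\le2/s$.

The stationary mean of the state is $\bar x(\theta)=\frac12+p+u(\theta)$, so
\[
\bar g(\theta)=p+u(\theta)-\nu(\theta-\theta_c).
\]
This function is continuous and piecewise linear, with slopes at most $-w$. It vanishes at $\theta^*=\theta_c+p/w$. Thus Assumption~\ref{as:lip} holds. With $\bar x=\bar x(\theta^*)$, we have $\delta(\theta^*;z,z')=x-\bar x$, so $D\le1$. The stationary autocovariance of the state at lag $k$ is $\bar x(1-\bar x)(1-s)^k$. Hence $\sigma^2=\bar x(1-\bar x)(2-s)/s\le\sigma_0^2$.

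Given any history and action, the state switches with a probability $q$ that satisfies $|q-s/2|\le2\eta s$ and $|\partial q/\partial p|=s$. The conditional Fisher information about $p$ in one transition is therefore
\[
\frac{s^2}{q(1-q)}\le\frac{s^2}{(1-4\eta)^2\,\frac s2\,(1-\frac s2)}=\frac1{(1-4\eta)^2\sigma_0^2}.
\]
The rule for choosing actions does not depend on $p$, and the scores of successive transitions are martingale differences. So the information in $T$ transitions satisfies $I_T(p)\le T/((1-4\eta)^2\sigma_0^2)$.

Take the prior density proportional to $\cos^2(\pi p/(2\eta w))$. It vanishes at the endpoints and has Fisher information $I_0=\pi^2/(\eta w)^2$. For such a prior, the van Trees inequality \cite{GL} states that every estimator of $p$ has Bayes mean square error at least $1/(I_0+\bar I_T)$, where $\bar I_T$ is the prior mean of $I_T(p)$. Applying it to $\hat p=w(\hat\theta_T-\theta_c)$ gives
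\[
\sup_p\E|\hat\theta_T-\theta^*|^2\ge\frac1{w^2}\Big(I_0+\frac T{(1-4\eta)^2\sigma_0^2}\Big)^{-1}.
\]
Multiply by $T$ and let $T\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:suff}}

Let $F(z,z')$ be bounded. Let $u$ be the Poisson solution for the kernel $K_{\theta'}$ and the function $z\mapsto\int F(z,z')K_{\theta'}(z,dz')$. The invariance of $\mu_\theta$ gives
\[
\E_\theta F(Z_0,Z_1)-\E_{\theta'}F(Z_0,Z_1)
=\int\mu_\theta(dz)\int\big(F(z,z')+u(z')\big)(K_\theta-K_{\theta'})(z,dz').
\]
By \eqref{eq:lip}, it follows that $A_\theta$ and $b_\theta$ are continuous on $\Theta$.

Since $\|A_\theta^{-1}\|\le1/w_0$, the continuous map $\theta\mapsto-A_\theta^{-1}b_\theta$ sends the ball of radius $r_{\max}/w_0$ into itself. Brouwer's theorem gives a fixed point $\theta^*$, which is a zero of $\bar g$.

For $\theta\in\Theta$, stationarity gives $\E_\theta[h(Z_1)-h(Z_0)]=0$. Hence
\[
\bar g(\theta)=A_\theta(\theta-\theta^*)+\E_\theta\,g(\theta^*;Z_0,Z_1)=A_\theta(\theta-\theta^*)+\E_\theta M(Z_0,Z_1).
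\]
By Lemma~\ref{lem:feedback}, the last term has norm at most $\Lambda\|\theta-\theta^*\|$. This proves the drift inequality.

Finally, $\Delta\le2r_{\max}/w_0$. Since $w_0\le2$, we also have $\beta\le r_{\max}+2\|\theta^*\|\le4r_{\max}/w_0$. Therefore $\Lambda\le10L\tau r_{\max}/w_0$. \qed

\end{document}
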